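# Gaussian Process Regression under Arbitrary Monotone Norms: The Exact Price of Point Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who estimates a function drawn from a Gaussian process (GP) can usually query only its values, although general linear measurements may be more informative. For mean squared error, this restriction is known not to affect the rate of convergence. We determine its cost over all monotone norms, a class that includes the worst-group error of robust learning. If $n$ linear measurements achieve error $O(n^{-r})$, then $m$ point queries achieve $O(m^{-r(2r+1)/(2r+2)})$, and this exponent is optimal for every $r>0$, even for adaptive learners. Without a decay assumption, $\Theta(n^2)$ point queries are needed to match $n$ measurements. We also solve the noisy problem in the uniform norm at every noise level: in the worst case, $n$ noisy averages are worth $\Theta(n^{3/2}/\sqrt{\log n})$ noisy point queries. Our upper bounds rest on designs that maximize information gain about the competitor's measurements.

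## 1. Introduction

Observations in GP regression are most often values of the unknown function $f$. Some applications also offer averages over regions or populations (Law et al., 2018), and theoretical work often allows arbitrary linear functionals, for which optimal errors are easier to compute. How much is lost by a learner who can only query points?

The answer depends on the loss. In $L_2$, point queries attain the same polynomial rate as linear measurements for every Gaussian prior (Hickernell et al., 2008). Novak & Woźniakowski (2011) call the smallest possible ratio of the two rate exponents the *power* of function values. Their Open Problem 8 asks for this power in $L_p$, $p\neq2$.

We study the question for all norms that increase with the pointwise error. Learning problems supply important examples outside the $L_p$ scale. One is the largest root mean squared error over a family of subpopulations, the criterion of group-robust learning (Sagawa et al., 2020). We show that point queries can lose a polynomial factor in this norm, and that the power over all monotone norms is exactly $(2r+1)/(2r+2)$.

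Our approach comes from the analysis of GP-UCB by Srinivas et al. (2010). They express predictive variances as increments of information gain, and control the maximal information gain through the spectrum of the covariance. We apply these two steps to the information that point queries carry about the $n$ measurements of a competitor. Once artificial noise is added, a rank argument shows that the maximal gain from $m$ queries grows by only $O(n/m)$ with one more query. This bounds, at every point, the variance that the competitor's data could still explain.

**Related Work.** Lu & Wang (2021) extend the $L_2$ result to many notions of tractability. Most other work concerns worst-case error over a function class, where gaps between the two kinds of information are known (Hinrichs et al., 2008); see Krieg & Ullrich (2026) for a survey. Plaskota (1996) develops the general theory of noisy information.

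Closest to our method, Neumayer et al. (2026) and Neumayer & Ullrich (2026) compare sampling and Gelfand widths of a reproducing kernel Hilbert space in the uniform norm, using greedy and D-optimal designs respectively. In GP terms they control the largest posterior variance. Variances alone do not determine the expected uniform or worst-group error of a sample path, which also depends on correlations.

Several ingredients have precedents. Information gain about a target goes back at least to MacKay (1992). Adding a point and deleting the least useful one is the exchange argument of Fedorov (1972) and Madan et al. (2019). Normalizing candidates by their residual under an optimal subspace is used in column subset selection (Chierichetti et al., 2017; see also Dan et al., 2019). Sohler & Woodruff (2018) construct subspaces that gain little on average from a few extra dimensions. Our noisy bound also uses the barrier method of Batson et al. (2012). We know of no earlier determination of the average-case power for general monotone norms, or of the noisy tradeoff below.

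**Summary.** We prove the following.

- Over all GPs and monotone norms, the power of point queries is $(2r+1)/(2r+2)$. The worst-group error attains this value.
- For arbitrary error sequences, order $n^2$ point queries are sufficient and sometimes necessary to match $n$ measurements.
- For noisy data and the uniform norm, we give matching bounds in the two budgets and the noise level.
- As a by-product, no rate is lost with exact data in $L_p$ or the uniform norm.

| Norm and data | Queries to match $n$ measurements | Rate, given linear rate $n^{-r}$ |
|---|---|---|
| Monotone, exact | $\Theta(n^2)$ | $m^{-r(2r+1)/(2r+2)}$ |
| Uniform, worst noise level | $\Theta(n^{3/2}/\sqrt{\log n})$ | n/a |
| $L_p$ or uniform, exact | $O(n)$ | $m^{-r}$ |

*Figure 1.* The price of point queries for the least favorable prior. Errors are matched up to a constant factor.

## 2. Problem Statement and Background

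Let $f$ be a centered GP on a measurable space $D$, with covariance $\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into a separable Hilbert space. We use jointly measurable versions of all processes. The symbols $c,C$ denote positive absolute constants unless stated otherwise.

**Losses.** A *monotone norm* is a functional
$$\|g\|=\sup_{\mu\in\mathcal M}\int|g|\,d\mu ,$$
where $\mathcal M$ is a countable family of $\sigma$-finite measures. By the Lorentz–Luxemburg theorem (Bennett & Sharpley, 1988), this covers all Banach function norms on a countably generated $\sigma$-finite measure space. It also covers the uniform norm of continuous functions on a separable metric space. Our main example is the *worst-group norm*
$$\|g\|=\sup_i\|g\|_{L_2(Q_i)}$$
for probability distributions $Q_1,Q_2,\dots$. We always assume $\mathbb E\|f\|<\infty$.

### 2.1. Measurements and Optimal Errors

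For a finite collection $Y$ of variables jointly Gaussian with $f$, write
$$f^Y=f-\mathbb E[f\mid Y],\qquad R(Y)=\mathbb E\|f^Y\|.$$
A *linear measurement* is an element of the mean-square closed span of the values $f(x)$. Define
$$a_n=\inf R(\text{$n$ linear measurements}),\qquad g_m=\inf_{x_1,\dots,x_m}R\big(f(x_1),\dots,f(x_m)\big).$$
Allowing arbitrary jointly Gaussian variables $\theta$ would not change $a_n$. Indeed, $\theta-\mathbb E[\theta\mid f]$ is independent of $f$, so $\mathbb E[\theta\mid f]$ is at least as informative as $\theta$.

These are also the optimal errors of adaptive, randomized and nonlinear learners with the same budgets (cf. Traub et al., 1988). Given any history, the posterior is Gaussian with a covariance that depends only on the queries made. By symmetry and convexity, its mean is an optimal estimate in every norm.

We use three facts about a centered GP $h$ with pointwise standard deviation $\operatorname{sd}h$.

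- **(G1)** If the covariance of $h$ is at most $\lambda^2$ times that of $h'$ in the semidefinite order, then $\mathbb E\|h\|\le\lambda\,\mathbb E\|h'\|$. In particular, enlarging $Y$ cannot increase $R(Y)$.
- **(G2)** $\|\operatorname{sd}h\|\le\sqrt{\pi/2}\;\mathbb E\|h\|$.
- **(G3)** If all $h(x)$ lie in a space of Gaussian variables of dimension at most $n$, then $\mathbb E\|h\|\le\sqrt n\,\|\operatorname{sd}h\|$.

For (G1), $\lambda h'$ has the law of $h$ plus an independent centered process. Fact (G2) follows from Tonelli's theorem. For (G3), $|h(x)|\le|\xi|\operatorname{sd}h(x)$ for a single standard Gaussian vector $\xi$ of dimension at most $n$.

### 2.2. Information Gain about a Target

Let $\mathcal Z$ be a family of *candidate* variables and $\theta$ a *target* vector, all centered and jointly Gaussian. Each candidate $z$ has a noise level $\tau(z)>0$. Observing it returns $y_z=z+\tau(z)\xi$, with a fresh standard normal $\xi$. For a list $A$ of candidates, with repetitions allowed, the information gain is
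$$F(A)=\mathrm I(\theta;y_A)=\frac12\log\frac{\det\operatorname{Cov}(y_A)}{\det\operatorname{Cov}(y_A\mid\theta)}. \tag{1}$$
Put
$$h_A(z)=\mathbb E[z\mid\theta,y_A]-\mathbb E[z\mid y_A].$$
This is the correction that the target would make to our prediction of $z$. It is linear in $z$ and lies in the span of the coordinates of $\theta-\mathbb E[\theta\mid y_A]$. Appending $z$ to $A$ gains
$$F(A+z)-F(A)=\frac12\log\left(1+\frac{\operatorname{Var}h_A(z)}{\tau(z)^2+\operatorname{Var}(z\mid\theta,y_A)}\right). \tag{2}$$
When the target determines all candidates, (2) is the identity behind Lemma 5.3 of Srinivas et al. (2010), and $F$ is submodular. For general targets submodularity fails: two observations can be nearly useless separately, while their difference is very informative.

## 3. The Information Exchange Algorithm

We take the competitor's measurements as the target. To limit the effect just described, we add to each candidate as much noise as the target leaves unexplained.

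---
**Algorithm 1** Information exchange, for a finite candidate set.

**Input:** candidates $\mathcal Z$, target $\theta$, noise levels with $\tau(z)^2\ge\operatorname{Var}(z\mid\theta)$, budget $m$

1. Start with any list $A$ of $m$ candidates.
2. While replacing one entry of $A$ by a candidate increases $F(A)$, make that replacement.
3. Return $A$.

---

The artificial noise is used only to choose and analyze the design. By (G1), the learner does at least as well with the unperturbed data. For infinite candidate sets we use a list that nearly maximizes $F$.

**Lemma 1** *Let $\theta$ have at most $n$ coordinates, $n\ge1$, and let $m\ge4n$. Suppose that $\tau(z)^2\ge\operatorname{Var}(z\mid\theta)$ for all $z$, and that $\operatorname{Var}(z)/\tau(z)^2$ is bounded. Then some list $A$ of $m$ candidates satisfies*
$$\operatorname{Var}h_A(z)\le\frac{8n}{m}\,\tau(z)^2\qquad\text{for all }z\in\mathcal Z .$$
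*If $\mathcal Z$ is finite, Algorithm 1 returns such a list.*

Writing $h(x)=h_A(f(x))$, we have $f^{y_A}=f^{(\theta,y_A)}+h$, and hence
$$R(y_A)\le R(\theta)+\mathbb E\|h\|. \tag{3}$$
The learner's excess error is therefore bounded by the norm of a process of dimension at most $n$, whose variances are controlled by Lemma 1.

## 4. Error Bounds

We first treat exact observations and then noisy ones. Proofs are in the Appendix.

**Bounds for Exact Data.** The basic inequality involves two budgets for the competitor.

**Theorem 1** *For every GP, every monotone norm and all $1\le k\le n$,*
$$g_{8n}\le a_k+\frac{4k}{\sqrt n}\,a_n .$$

The design applies Lemma 1 twice. The first half of the queries targets $n$ measurements and brings the pointwise variances down to the corresponding level. The second half targets only $k$ measurements, so that the correction in (3) has small dimension. Optimizing over $k$ gives our main result.

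**Theorem 2** *Let $r>0$ and $\alpha=(2r+1)/(2r+2)$.*

1. *For every GP and every monotone norm, $a_n=O(n^{-r})$ implies $g_m=O(m^{-\alpha r})$.*
2. *There are a GP on a countable domain and a worst-group norm for which $a_n=O(n^{-r})$ and $g_m=\Omega(m^{-\alpha r})$. The same holds for the weak $L_p$ norm on a probability space, for each $1<p<2$.*

By the first part, the linear rate exponent in the second part is exactly $r$. Thus the power of function values over monotone norms equals $\alpha$. For slowly converging problems, almost half of the exponent can be lost.

Without a decay assumption, the comparison is as follows.

**Theorem 3** *For every GP, every monotone norm and $m\ge8n$,*
$$g_m\le\big(1+16\,n/\sqrt m\big)\,a_n .$$
*Conversely, there is $c>0$ such that whenever $n\le m\le cn^2$, some GP and worst-group norm satisfy $a_n\le1$ and $g_m\ge cn/\sqrt m$.*

For particular norms, the last term of (3) is much smaller than (G3) suggests.

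**Proposition 1** *For $m\ge8n$ we have $g_m\le(1+C\sqrt{\kappa n/m})\,a_n$, where*

- *$\kappa=p$ for $L_p$, $1\le p<\infty$;*
- *$\kappa=\log(2N)$ for a worst-group norm with $N$ groups;*
- *$\kappa=1$ for the uniform norm, if $f$ has continuous paths on a separable metric space.*

So neither averaging nor maximizing the error causes a loss of rate on its own. Theorem 2 arises from a maximum of very many averages.

**Bounds for Noisy Data.** Let $f$ have continuous paths on a separable metric space, and use the uniform norm. Every observation now carries independent $N(0,\sigma^2)$ noise. Measurements must be normalized, since rescaling would otherwise remove the noise. We allow $\int f\,d\mu$ for any signed Borel measure of total variation at most one, which includes all point values and all averages. Denote the optimal errors by $a_n^\sigma$ and $g_m^\sigma$. Point queries may be repeated.

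**Theorem 4** *Let $n\ge1$, $m\ge16n$ and $\sigma,\varepsilon>0$, and put*
$$\Delta=\sqrt{\frac nm}\,\min\left\{\sigma\sqrt n,\ \frac{\varepsilon^2}{\sigma\sqrt{\log m}}\right\}.$$
*Every GP with $a_n^\sigma\le\varepsilon$ has $g_m^\sigma\le C(\varepsilon+\Delta)$. Some GP on a finite domain has $a_n^\sigma\le\varepsilon$ and $g_m^\sigma\ge c(\varepsilon+\Delta)$.*

The price is not monotone in the noise. It is largest at $\sigma=\varepsilon(n\log m)^{-1/4}$, where
$$\frac{\Delta^2}{\varepsilon^2}=\frac{n^{3/2}}{m\sqrt{\log m}} .$$
This gives the second row of Figure 1.

For designs with fractional weights, measuring an average is never better than dividing the effort among the averaged points (cf. Elfving, 1952). Theorem 4 quantifies the failure of this principle for whole queries. For a fixed prior and fixed $\sigma>0$ the price remains bounded, because $a_n^\sigma\le\mathbb E\|f\|$. The polynomial gap occurs at high signal-to-noise ratios.

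## 5. Priors That Defeat Point Queries

The lower bounds for exact data come from one family of priors. Let $U$ be a $1/2$-net of the unit sphere in $\mathbb R^k$ with $|U|\le5^k$, so that $\max_{u\in U}\langle u,t\rangle\ge|t|/2$ for all $t$. Let $M=48m$ and $D=U\times\{1,\dots,M\}$. The groups are the sets $\{u\}\times\{1,\dots,M\}$ with their uniform distributions. For fixed vectors $\psi_{u,j}\in\mathbb R^M$, define
$$f(u,j)=\langle u,\theta\rangle+\rho\,\langle\psi_{u,j},\zeta\rangle, \tag{4}$$
where $\theta\sim N(0,\tfrac{b^2}{k}I_k)$ and $\zeta\sim N(0,I_M)$ are independent.

The second term contributes only $O(\rho)$ to the worst-group norm, but it acts like noise of size $\rho$ on a point query. If it were independent across points, it would have exponentially large rank, and linear measurements would converge slowly as well. We need it to have rank $O(m)$ while no $m$ queries can cancel it.

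**Lemma 2** *Let $k\le m$ and $48m\le2^k$. The vectors $\psi_{u,j}$ can be chosen so that, for all $b,\rho>0$:*

1. *For all values of $\theta$ and $\zeta$, $\ \|f\|\le|\theta|+3\rho|\zeta|/\sqrt M$.*
2. *$g_m\ge\frac1{30}\min\{b,\ k\rho/\sqrt m\}-3\rho$. This holds even if the error within each group is measured in $L_1$.*

We choose the vectors at random and show that every set of $m$ queries suppresses the second term in at most $k/2$ directions. Theorem 2 combines independent copies of (4) at geometrically increasing scales.

## 6. Conclusions

We have determined how much weaker point queries can be than linear measurements in GP regression, for monotone norms with exact data and for the uniform norm with noisy data. Maximizing information gain about the competitor's measurements is the main step in both cases.

Our designs take those measurements as input, and we do not bound the time needed to find them. The lower bounds for exact data use very many groups, as Proposition 1 shows they must. It remains open to characterize the individual norms in which no rate is lost.

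## A. Upper Bounds for Exact Data

Throughout the Appendix we use the following standard results (Vershynin, 2018; Davidson & Szarek, 2001).

- *Concentration.* An $L$-Lipschitz function of a standard Gaussian vector is subgaussian about its mean with variance proxy $L^2$. Each one-sided deviation of size $t$ has probability at most $e^{-t^2/(2L^2)}$.
- *Singular values.* An $m\times M$ standard Gaussian matrix with $m\le M$ has $\mathbb Es_{\min}\ge\sqrt M-\sqrt m$ and $\mathbb Es_{\max}\le\sqrt M+\sqrt m$.
- *Sudakov–Fernique.* If every increment of a centered GP $h$ has variance at most that of the corresponding increment of $h'$, then $\mathbb E\sup h\le\mathbb E\sup h'$.
- *Sudakov minoration.* If the pairwise increments of $h$ among $N$ points have standard deviation at least $\rho$, then $\mathbb E\sup h\ge c\rho\sqrt{\log N}$.

### A.1. Proof of Lemma 1

Dividing each candidate by its noise level, we may assume $\tau\equiv1$. Let $B$ be any list of $m+1$ candidates. We show that some entry can be deleted at small cost.

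Put $G=\operatorname{Cov}(y_B)$ and $S=\operatorname{Cov}(y_B\mid\theta)$. Then $I\preceq S\preceq G$, the matrix $G-S$ has rank at most $n$, and $S_{ii}\le2$. The matrix
$$E=S^{-1}-G^{-1}=S^{-1}(G-S)G^{-1}$$
has rank at most $n$ and satisfies $0\preceq E\preceq I$. Thus $\operatorname{tr}E\le n$, and some index $i$ has $E_{ii}\le n/(m+1)$. Also $(S^{-1})_{ii}\ge1/S_{ii}\ge1/2$.

Deleting row and column $i$ multiplies $\det G$ by $(G^{-1})_{ii}$, and likewise for $S$. By (1),
$$F(B)-F(B-i)=-\frac12\log\left(1-\frac{E_{ii}}{(S^{-1})_{ii}}\right)\le-\frac12\log\left(1-\frac{2n}{m+1}\right). \tag{5}$$

Let $\gamma_m$ be the supremum of $F$ over lists of length $m$. It is finite because the candidate variances are bounded. The right side of (5) is strictly less than $-\frac12\log(1-2n/m)$. Choose $A$ with $\gamma_m-F(A)$ at most the difference of these two numbers. Applying (5) to $B=A+z$ and using $F(B-i)\le\gamma_m$ gives
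$$F(A+z)-F(A)\le-\tfrac12\log(1-2n/m)\qquad\text{for all }z.$$
For finite $\mathcal Z$, Algorithm 1 terminates, and its output satisfies the same inequality because $F(B-i)\le F(A)$.

The denominator in (2) is at most $2$. Therefore
$$\operatorname{Var}h_A(z)\le\frac{4n}{m-2n}\le\frac{8n}{m}.\qquad∎$$

### A.2. Proof of Theorem 1

Let $\theta$ consist of $n$ linear measurements and $\vartheta$ of $k$. Fix $\eta>0$ and put
$$\tau(x)=\operatorname{sd}f^\theta(x)+\eta\operatorname{sd}f(x).$$
Points with $\tau(x)=0$ have $f(x)=0$ almost surely and can be ignored. By (G2),
$$\|\tau\|\le\sqrt{\pi/2}\,\big(R(\theta)+\eta\,\mathbb E\|f\|\big). \tag{6}$$

*First stage.* Apply Lemma 1 to the candidates $f(x)$, with target $\theta$, noise levels $\tau(x)$ and budget $4n$. Call the resulting observations $Y$. Then
$$\operatorname{Var}(f(x)\mid Y)\le\operatorname{Var}(f(x)\mid\theta,Y)+2\tau(x)^2\le3\tau(x)^2.$$

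*Second stage.* Apply Lemma 1 to the candidates $f^Y(x)$, with target $\vartheta'=\vartheta-\mathbb E[\vartheta\mid Y]$, noise levels $\sqrt3\,\tau(x)$ and budget $4n\ge4k$. Call these observations $Y'$. The correction
$$h(x)=\mathbb E[f^Y(x)\mid\vartheta',Y']-\mathbb E[f^Y(x)\mid Y']$$
has dimension at most $k$ and variance at most $6k\,\tau(x)^2/n$.

The triple $(f^Y,\vartheta',Y')$ is independent of $Y$, so
$$f^{(Y,Y')}=f^{(Y,Y',\vartheta)}+h .$$
The pair $(Y,Y')$ can be computed from $8n$ point values and independent noise. Hence (G1), (G3) and (6) give
$$g_{8n}\le R(\vartheta)+\sqrt k\sqrt{\frac{6k}n}\,\|\tau\|\le R(\vartheta)+\sqrt{3\pi}\,\frac{k}{\sqrt n}\big(R(\theta)+\eta\,\mathbb E\|f\|\big).$$
Let $\eta\to0$ and take infima over $\theta$ and $\vartheta$. Since $\sqrt{3\pi}<4$, the theorem follows. ∎

### A.3. Consequences

**Upper bound in Theorem 2.** Take $k=\lceil n^\alpha\rceil\le n$ in Theorem 1. Since $\alpha-\frac12-r=-\alpha r$, both terms are $O(n^{-\alpha r})$. Monotonicity of $g_m$ extends the bound to all $m$. ∎

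**Upper bound in Theorem 3.** Apply Theorem 1 with $(n,\lfloor m/8\rfloor)$ in place of $(k,n)$. Then use $\lfloor m/8\rfloor\ge m/16$ and $a_{\lfloor m/8\rfloor}\le a_n$. ∎

**Proof of Proposition 1.** Run only the first stage above, with budget $m$. The process in (3) satisfies $\operatorname{sd}h\le\sqrt{8n/m}\,\tau$.

In $L_p$, Jensen's inequality and the Gaussian moment bound give $\mathbb E\|h\|\le\sqrt p\,\|\operatorname{sd}h\|$.

For $N$ groups, each $\|h\|_{L_2(Q_i)}$ is a function of a standard Gaussian vector. Its mean and its Lipschitz constant are both at most $\|\operatorname{sd}h\|$. Concentration gives $\mathbb E\|h\|\le(1+\sqrt{2\log N})\,\|\operatorname{sd}h\|$.

In both cases, (3) and (6) finish the proof. For the uniform norm, use $g_m\le g_m^\sigma$ and let $\sigma\to0$ in Lemma 3 below. ∎

## B. Lower Bounds for Exact Data

### B.1. Proof of Lemma 2

Draw the $\psi_{u,j}$ independently from $N(0,I_M/M)$. For $A\subset D$, let $\Psi_A$ be the matrix whose rows are the corresponding vectors. We claim that with positive probability both of the following hold:

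- **(a)** $s_{\max}(\Psi_A)\le3$ for every group $A$.
- **(b)** For every $A$ with $|A|=m$, at most $k/2$ of the $m$ singular values of $\Psi_A$ are at most $1/4$.

By concentration, (a) fails with probability at most $5^ke^{-M/2}<1/2$.

For (b), fix $A$ and let $q=\lceil k/2\rceil$. Let $T$ be the Euclidean norm of the vector of the $q$ smallest singular values of $\Psi_A$. This is the Frobenius distance from $\Psi_A$ to the matrices of rank at most $m-q$, so it is $1$-Lipschitz in $\Psi_A$. Moreover,
$$\mathbb ET\ge\sqrt q\,\big(1-\sqrt{m/M}\big)\ge\tfrac34\sqrt q .$$
If (b) fails for $A$, then $T\le\sqrt q/4$. The entries have variance $1/M$, so this event has probability at most $e^{-Mq/8}\le e^{-3mk}$. Since $|D|\le10^k$, a union bound shows that (b) fails with probability at most $(10/e^3)^{mk}<1/2$. Fix vectors satisfying (a) and (b).

By (a), the second term of (4) has $L_2$ norm at most $3\rho|\zeta|/\sqrt M$ on every group. This proves the first claim. It also shows that the largest $L_1$ norm of $f$ over the groups is at least
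$$|\theta|/2-3\rho|\zeta|/\sqrt M . \tag{7}$$

Consider a design $A$. Adding points if necessary, assume it has $m$ distinct points. Rotating the observations by the left singular vectors of $\Psi_A$ gives equivalent data
$$\langle v_i,\theta\rangle+\rho s_i\zeta_i',\qquad i=1,\dots,m.$$
Here the $s_i$ are the singular values, the $\zeta'_i$ are standard normal and independent of each other and of $\theta$, and $\sum_i|v_i|^2=m$.

Reveal in addition every $\zeta'_i$ with $s_i\le1/4$. This can only decrease the posterior covariance of $\theta$. By (b), the posterior is then supported on an affine subspace of dimension $d\ge k/2$. Its precision on that subspace has trace at most $dk/b^2+16m/\rho^2$. A positive definite $d\times d$ matrix $P$ satisfies $\operatorname{tr}P^{-1}\ge d^2/\operatorname{tr}P$. Therefore
$$\operatorname{tr}\operatorname{Cov}(\theta\mid f_A)\ge\frac{d^2}{dk/b^2+16m/\rho^2}\ge\min\left\{\frac{b^2}4,\ \frac{k^2\rho^2}{128\,m}\right\}.$$

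The residual process has the form (4), with $\theta$ and $\zeta$ replaced by their residuals. By (G2) for the Euclidean norm, the residual of $\theta$ has expected length at least $\sqrt{2/\pi}$ times the square root of this trace. The residual of $\zeta$ has expected length at most $\sqrt M$. Taking expectations in (7) proves the second claim, since $\sqrt{256\pi}<30$. ∎

### B.2. Lower Bound in Theorem 2

Constants in this subsection may depend on $r$ and $p$. For $i\ge i_0$ set
$$m_i=2^i,\qquad k_i=\lceil m_i^\alpha\rceil,\qquad\rho_i=m_i^{-r},\qquad b_i=k_i\rho_i/\sqrt{m_i}.$$
Then $b_i\asymp m_i^{-\alpha r}\asymp k_i^{-r}$. Since $1/2<\alpha<1$, we can choose $i_0$ so that Lemma 2 applies and $b_i\ge180\rho_i$ for all $i\ge i_0$.

Place independent processes (4) with these parameters on disjoint domains, and use the worst-group norm over all their groups. Denote their latent vectors by $\theta_i$ and $\zeta_i$. We have $\mathbb E\|f\|\le\sum_i(b_i+3\rho_i)<\infty$.

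*Linear measurements.* Observe $\theta_i$ whenever $k_i\le cn$, and $\zeta_i$ whenever $m_i\le cn$. Both dimensions grow geometrically, so for small $c$ this uses at most $n$ variables. As noted in Section 2.1, we may replace them by their conditional expectations given $f$, which are finite linear combinations of values of $f$. By the first claim of Lemma 2,
$$a_n\le\sum_{k_i>cn}b_i+3\sum_{m_i>cn}\rho_i=O(n^{-r}).$$

*Point queries.* Given $m$, take the least $i\ge i_0$ with $m_i\ge m$. Queries outside block $i$ are independent of that block. By the second claim of Lemma 2,
$$g_m\ge b_i/30-3\rho_i\ge b_i/60=\Omega(m^{-\alpha r}).$$

*Weak $L_p$.* Enumerate all groups as $D_1,D_2,\dots$, and let $\mu$ spread mass $2^{-l}$ uniformly on $D_l$. For a function $g$, put $\tilde g=2^{l/p}g$ on $D_l$. This rescaling does not change the information in either type of query. The weak $L_p$ norm is
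$$\|\tilde g\|_{p,\infty}=\sup_{\mu(E)>0}\mu(E)^{1/p-1}\int_E|\tilde g|\,d\mu .$$
Taking $E=D_l$ shows that it is at least the mean of $|g|$ on any group. Conversely, if $\mu(E)=s$ and $1<p<2$, the Cauchy–Schwarz inequality gives
$$\int_E|\tilde g|\,d\mu\le\|g\|\sum_l2^{l(1/p-1/2)}\min\{s,2^{-l}\}^{1/2}\le C\,s^{1-1/p}\|g\| ,$$
where $\|g\|$ is the worst-group norm. Our upper bound used $L_2$ within groups, and our lower bound holds for $L_1$ within groups. Both therefore apply to $\tilde f$ in weak $L_p$. ∎

### B.3. Lower Bound in Theorem 3

Let $c=180^{-2}$. If $n\le m\le cn^2$, then $n\ge1/c$ and $48m\le n^2\le2^n$. Apply Lemma 2 with $k=n$, $\rho=1/3$ and $b=n\rho/\sqrt m$. Observing $\theta$ shows that $a_n\le1$, while
$$g_m\ge\frac{n}{90\sqrt m}-1\ge\frac n{180\sqrt m}.\qquad∎$$

## C. Bounds for Noisy Data

We prove Theorem 4. The two terms in the minimum come from different designs.

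### C.1. Small Noise

**Lemma 3** *Let $\theta$ consist of $n$ variables jointly Gaussian with $f$. In the uniform norm, for $m\ge8n$ and $\sigma>0$,*
$$g_m^\sigma\le R(\theta)+C\sqrt{n/m}\,\big(R(\theta)+\sigma\sqrt n\big).$$

**Proof** Adjoin an isolated point $o$ with $f(o)=0$, and put
$$d(x,x')=\operatorname{sd}\big(f^\theta(x)-f^\theta(x')\big).$$
Apply Lemma 1 to the *increments* $f(x)-f(x')$, with squared noise levels $d(x,x')^2+2\sigma^2$ and budget $\lfloor m/2\rfloor\ge4n$. The candidate variances are bounded because $\mathbb E\|f\|<\infty$. Each observation can be simulated from at most two noisy point queries and additional noise.

Let $\delta^2=8n/\lfloor m/2\rfloor$. The process $h$ in (3) has dimension at most $n$, vanishes at $o$, and satisfies
$$\operatorname{Var}\big(h(x)-h(x')\big)\le\delta^2\big(d(x,x')^2+2\sigma^2\big).$$
Take a maximal set $D'\ni o$ whose points have pairwise $d$-distance greater than $\sigma$. It is finite by Sudakov minoration. On $D'$, the increments of $h$ are dominated by those of $\sqrt3\,\delta f^\theta$. By symmetry and Sudakov–Fernique,
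$$\mathbb E\max_{D'}|h|\le2\,\mathbb E\max_{D'}h\le2\sqrt3\,\delta R(\theta).$$
Every $x$ has a neighbor $[x]\in D'$ with $d(x,[x])\le\sigma$. By (G3),
$$\mathbb E\sup_x|h(x)-h([x])|\le\sqrt{3n}\,\delta\sigma .$$
Substituting both estimates into (3) proves the lemma. ∎

Taking $\theta$ to be the competitor's noisy observations yields
$$g_m^\sigma\le C\big(\varepsilon+\sigma n/\sqrt m\big). \tag{8}$$

### C.2. Large Noise

The next lemma is a one-sided form of the barrier argument of Batson et al. (2012). See Chkifa et al. (2026) for related Hilbert space versions.

**Lemma 4** *Let $v$ be a random vector in a separable Hilbert space with $|v|\le\rho$, $\rho>0$, and let $\Lambda=\mathbb E[v\otimes v]$. For every $q$ there are values $v_1,\dots,v_q$ of $v$ such that*
$$\rho^2I+\sum_{j\le q}v_j\otimes v_j\succeq\frac q3\,\Lambda .$$

**Proof** Put $P_q=\rho^2I+\sum_{j\le q}v_j\otimes v_j-\frac q3\Lambda$. We maintain that $P_q$ is positive with bounded inverse and that $\operatorname{tr}(\Lambda P_q^{-1})\le1$. This holds for $q=0$.

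The trace bound implies $\Lambda\preceq P_q$. Thus $B=P_q-\Lambda/3\succeq\frac23P_q$, and $\operatorname{tr}(\Lambda B^{-1})\le3/2$. Let $s=\operatorname{tr}(\Lambda B^{-1}\Lambda B^{-1})$. Since $P_q^{-1}\preceq B^{-1}$,
$$\operatorname{tr}(\Lambda B^{-1})-\operatorname{tr}(\Lambda P_q^{-1})=\tfrac13\operatorname{tr}(\Lambda B^{-1}\Lambda P_q^{-1})\le s/3 .$$
By the Sherman–Morrison formula, adding $v\otimes v$ to $B$ decreases $\operatorname{tr}(\Lambda B^{-1})$ by
$$\frac{\langle v,B^{-1}\Lambda B^{-1}v\rangle}{1+\langle v,B^{-1}v\rangle}.$$
The numerator has mean $s$, and the denominator has mean at most $5/2$. Some value of $v$ therefore gives a decrease of at least $2s/5\ge s/3$. Take it as $v_{q+1}$. ∎

Let $\theta_i=\int f\,d\mu_i+\sigma\xi_i$, $i\le n$, be admissible observations with $R(\theta)\le2\varepsilon$. We use half of the queries to make all variances small, and the other half to imitate $\theta$.

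*First stage.* Let $n'=\lfloor m/16\rfloor\ge n$, and note that $\log(n'+1)\ge c\log m$. By Sudakov minoration, $D$ has a net of at most $n'$ points with radius
$$\rho_0=C\varepsilon/\sqrt{\log m}$$
in the pseudometric $d$ of Lemma 3. Let $\theta'$ consist of $\theta$ and the values of $f$ on this net. It has at most $2n'$ coordinates, and $\operatorname{Var}(f(x)\mid\theta')\le\rho_0^2$ for every $x$.

Apply Lemma 1 to the values $f(x)$, with target $\theta'$, squared noise level $\rho_0^2+\sigma^2$ and budget $8n'\le m/2$. The observations $Y$ can be simulated by noisy point queries, and
$$\operatorname{Var}(f(x)\mid Y)\le\rho^2:=3(\rho_0^2+\sigma^2).$$

*Second stage.* Let $\varphi$ be a feature map of $f^Y$, so that $|\varphi|\le\rho$, and put $w_i=\int\varphi\,d\mu_i$. Choose a probability measure $\nu\ge\frac1n\sum_i|\mu_i|$ and set $\Lambda=\int\varphi\otimes\varphi\,d\nu$. By Cauchy–Schwarz,
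$$J:=\sum_iw_i\otimes w_i\preceq n\Lambda .$$
Lemma 4 with $q=\lfloor m/2\rfloor\ge m/3$ gives points $x_j$ such that $\hat J=\sum_j\varphi(x_j)\otimes\varphi(x_j)$ satisfies $J\preceq\frac{9n}m(\rho^2I+\hat J)$. Since $9n\le m$,
$$I+\sigma^{-2}J\preceq\lambda^2\,(I+\sigma^{-2}\hat J),\qquad\lambda^2=1+\frac{9n\rho^2}{m\sigma^2}.$$

The posterior covariance given $(Y,\theta)$ is $\langle\varphi(x),(I+\sigma^{-2}J)^{-1}\varphi(x')\rangle$. Given $Y$ and noisy queries at the $x_j$, it is the same expression with $\hat J$ in place of $J$. By (G1),
$$g_m^\sigma\le\lambda R(Y,\theta)\le2\lambda\varepsilon\le C\left(\varepsilon+\sqrt{\frac nm}\,\frac{\varepsilon^2}{\sigma\sqrt{\log m}}\right).$$
Together with (8), this proves the upper bound in Theorem 4. ∎

### C.3. The Lower Bound

Multiplying $\varepsilon$ by an absolute constant changes $\varepsilon+\Delta$ by a bounded factor. After rescaling, it therefore suffices to take $\varepsilon=1$ and find a prior with $a_n^\sigma\le C$ and $g_m^\sigma\ge c(1+\Delta)$.

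If $\Delta\le1$, take $2m$ independent, identically distributed values, scaled so that $\mathbb E\|f\|=1$. Then $a_n^\sigma\le1$. Any design leaves at least $m$ values unobserved, so $g_m^\sigma\ge1/2$.

Now suppose $\Delta>1$, and put $\rho=1/\sqrt{\log m}\le1$. The two terms in $\Delta$ give $m\sigma^2\ge1$ and $\sigma\le\rho$. Let $U$ be a finite $1/2$-net of the unit sphere in $\mathbb R^n$. On the disjoint union of $U$ and $\{1,\dots,n\}\times\{1,\dots,m\}$, define
$$f(u)=\langle u,\beta\rangle,\qquad f(i,j)=\sigma\sqrt n\,\beta_i+\rho\,\zeta_{ij}.$$
Here $\beta\sim N(0,\frac{\Delta^2}nI_n)$, and the $\zeta_{ij}$ are independent standard normal variables, independent of $\beta$.

*Averages.* For each $i$, observe the average of $f(i,j)$ over $j$ and divide by $\sigma\sqrt n$. This estimates $\beta_i$ with a centered Gaussian error of variance
$$\frac{\sigma^2+\rho^2/m}{n\sigma^2}\le\frac2n .$$
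Substitute these estimates for $\beta$, and zero for $\zeta$. The expected maximal error on $U$ is at most $\sqrt2$. There are at most $m^2$ other points, and each has a centered Gaussian error of standard deviation at most $\sqrt2\,\sigma+\rho\le3\rho$. Hence $a_n^\sigma\le C$.

*Point queries.* A query at $u\in U$ adds $\sigma^{-2}$ to the trace of the posterior precision of $\beta$. Making $q\ge1$ queries at $(i,j)$ adds
$$\frac{n\sigma^2}{\rho^2+\sigma^2/q}\le\frac{n\sigma^2}{\rho^2}.$$
Thus $m$ queries add at most $m\max\{\sigma^{-2},\,n\sigma^2/\rho^2\}=n^2/\Delta^2$. The prior precision also has trace $n^2/\Delta^2$, so the posterior covariance of $\beta$ has trace at least $\Delta^2/2$. The error on $U$ is at least half the Euclidean error in $\beta$. By (G2),
$$g_m^\sigma\ge\frac12\sqrt{\frac2\pi}\,\frac{\Delta}{\sqrt2}\ge\frac\Delta4 .$$
This completes the proof of Theorem 4. ∎
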